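# A least-squares proof of the Borwein–Wolkowicz characterization of optimality for the abstract convex program

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Borwein–Wolkowicz optimality conditions, which require no constraint qualification, for the convex program

(P) minimize $f(x)$, subject to $g(x)\in -S$,

in locally convex spaces. As in the original theorem, $f$ is finite and bounded below on the feasible set, and one selects a compact set $Q$ of nonequality constraints, with $Q$ convex or the range space barrelled. The multiplier is obtained by minimizing a sum of squares, without a separation, minimax or duality theorem. One hypothesis of the original theorem turns out to be unnecessary. Its subdifferential conditions need continuity of the constraints in the closed convex hull of the binding part of $Q$. This follows from the original hypotheses if $Q$ is convex or the domain space is barrelled, and an example shows that the conditions can fail otherwise.

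*Key words:* Cone-convex Program, Lagrange Multipliers, Least Squares, Finite Intersection Property, Directions of Constancy, Subdifferential.

## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{subject to } g(x)\in -S.$$

Here $X$ and $Y$ are real Hausdorff locally convex spaces, $S\subset Y$ is a closed convex cone, $f:X\to\mathbb R\cup\{\infty\}$ is convex and $g:X\to Y$ is $S$-convex. Optimality conditions free of any constraint qualification were found by Ben-Tal, Ben-Israel and Zlobec [2] for finitely many constraints, and by Craven and Zlobec [7] for cone constraints under interiority and smoothness assumptions. Borwein and Wolkowicz [3, Theorem 4.1] removed those assumptions.

The proof in [3] builds a cone with nonempty Mackey interior, quotes the Lagrange multiplier theorem for that cone, and translates the result through an identity for the directions of constancy. We know of no later proof of the whole theorem. There are, however, short proofs of multiplier rules under Slater's condition. Goberna and Volle [9] treat the supremum of the constraints first and then, for finitely many constraints, quote the minimax theorem. Simons [13] and Montiel López and Ruiz Galán [10] use strong forms of the Hahn–Banach theorem. Basu, Martin and Ryan [1] regard the Lagrangian inequality as a linear system in finitely many multipliers and apply their theory of Fourier–Motzkin elimination. Each of these routes rests on a substantial existence theorem.

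We solve that linear system directly, by least squares. If the residuals at finitely many points were not all zero, they would serve as weights for a feasible point with value below the infimum. The argument uses only compactness, Jensen's inequality and one derivative in a real variable. The Mackey topology, the compact bases and the identity for the directions of constancy all drop out.

The device of minimizing squared residuals is not new. It was used for the minimax theorem by Nikaidô [11] (see also Calder [5]), for Farkas' lemma by Dax [8], and for theorems of the alternative in [6]. Reduction to finitely many points is likewise familiar from minimax theory (see e.g. [4]). Our contribution is to apply these ideas on the cone of multipliers itself, and to derive the theorem of [3] from the resulting lemma.

Section 2 fixes the notation and lists the textbook facts that we quote. Section 3 proves the lemma and Section 4 the theorem. Section 5 shows that part (iv) of the theorem, as printed in [3], can fail when $Q$ is not convex and $X$ is not barrelled. This is the only case in which we assume more than [3].

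## 2. Preliminaries

We keep the notation of [3]. The duals $X^*$ and $Y^*$ carry the $w^*$-topology. The polar of a set $A$, denoted $A^+$, consists of the elements whose pairing with every member of $A$ is nonnegative. The convex cone generated by $A$ is $\operatorname{cone}A$, and it always contains $0$. For $q\in S^+$, the function $qg$ is finite and convex on $X$.

Let $F=g^{-1}(-S)$ be the *feasible set*. For $A\subset S^+$ and $a\in F$, put

$$F^A=\{x: qg(x)\le 0\text{ for all }q\in A\},\qquad A(a)=\{q\in A: qg(a)=0\}.$$

Fix a *generating set* $\mathcal P\subset S^+$, that is, a set with $\mathcal P^+=S$. Let

$$\mathcal P^==\{q\in\mathcal P: qg=0\text{ on }F\},\qquad \mathcal P^<=\mathcal P\setminus\mathcal P^=.$$

Choose a compact set $Q\subset\mathcal P^<$ and a set $\mathcal R$ with $\mathcal P^<\setminus Q\subset\mathcal R\subset S^+$. Since $\mathcal P\subset\mathcal P^=\cup\mathcal R\cup Q\subset S^+$, we have

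$$F=\Omega\cap F^Q,\quad\text{where }\Omega=F^{\mathcal R}\cap F^{\mathcal P^=}\text{ is convex}.\tag{2.1}$$

For a convex function $h$ that is finite at $a$, we write $\nabla h(a;d)$ for the one-sided directional derivative and $\partial h(a)\subset X^*$ for the subdifferential. The definitions give $\nabla h(a;d)\le h(a+d)-h(a)$, and $\phi d\le\nabla h(a;d)$ for $\phi\in\partial h(a)$. If $h$ is finite everywhere, then $\nabla h(a;\cdot)$ is finite and convex.

The *linearizing cone* and the *cone of subgradients* are

$$C_A(a)=\{d:\psi d\le0\text{ for all }\psi\in\partial qg(a),\ q\in A\},\qquad B_A(a)=\operatorname{cone}\bigcup_{q\in A}\partial qg(a).$$

The set $D_f^<(a)$ consists of the $d$ with $f(a+\alpha d)<f(a)$ for all small $\alpha>0$. The set $D(a)$ consists of the $d$ with $\sup_{q\in\mathcal P^=}qg(a+\alpha d)=0$ for all small $\alpha>0$; it is $X$ if $\mathcal P^=$ is empty. We abbreviate

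$$T=D(a)\cap\operatorname{cone}(F^{\mathcal R}-a).$$

All that we need to know about $T$ is

$$F-a\subset T,\qquad\text{and}\qquad d\in T\ \Rightarrow\ a+\alpha d\in\Omega\text{ for all small }\alpha>0.\tag{2.2}$$

The first statement holds because $F$ is a convex subset of $F^{\mathcal R}$ on which the constraints in $\mathcal P^=$ vanish. The second follows from the definition of $D(a)$ and the convexity of $F^{\mathcal R}$, which contains $a$.

The proof of the theorem quotes two textbook facts.

**(A)** *If $Y$ is barrelled, then each compact subset of $Y^*$ has a compact closed convex hull.* (This combines the Banach–Steinhaus and Alaoglu theorems; see [12].)

**(B)** *Let $h$ be an extended-real convex function on a locally convex space, finite at $a$ and bounded above near $a$. Then $h$ is continuous at $a$, $\partial h(a)\neq\emptyset$, and $\nabla h(a;d)=\max\{\phi d:\phi\in\partial h(a)\}$ for all $d$.* (See [14, Chapter 2].)

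Fact (A) is needed only if $Q$ is not convex. Fact (B) is needed only for the conditions that involve subgradients.

## 3. Multipliers with constraint qualification

**Lemma 3.1.** *Let $\Omega\subset X$ be convex, let $K\subset S^+$ be compact and convex, and let $\mu\in\mathbb R$. Suppose that $f\ge\mu$ on $\Omega\cap F^K$, and that some $\hat x\in\Omega\cap\operatorname{dom}f$ satisfies $kg(\hat x)<0$ for all $k\in K$. Then there is $q\in\operatorname{cone}K$ such that $f+qg\ge\mu$ on $\Omega$.*

**Proof.** If $K$ is empty, take $q=0$. Otherwise $\operatorname{cone}K=\{tk:t\ge0,\ k\in K\}$, and $\delta=-\max_{k\in K}kg(\hat x)$ is positive. For $x\in\Omega\cap\operatorname{dom}f$, define the continuous *residual*

$$r_x(q)=\max\{0,\ \mu-f(x)-qg(x)\},\qquad q\in\operatorname{cone}K.$$

We seek a common zero of these functions. If $r_{\hat x}(tk)\le\gamma$, then $t\le c=(\gamma+f(\hat x)-\mu)/\delta$. Each sublevel set of $r_{\hat x}$ is thus a closed subset of a set $[0,c]K$, and so is compact. By the finite intersection property, it suffices to find a common zero for $x$ in a finite set $E\subset\Omega\cap\operatorname{dom}f$ containing $\hat x$.

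The function $\sum_{x\in E}r_x^2$ also has compact sublevel sets, so it attains its minimum at some $q\in\operatorname{cone}K$. Put $\rho_x=r_x(q)$. If $p\in K$ or $p=-q$, then $q+tp\in\operatorname{cone}K$ for $0\le t\le1$. The derivative of $\sum r_x(q+tp)^2$ at $t=0$ is therefore nonnegative, which means that

$$\sum_{x\in E}\rho_x\,pg(x)\le0\qquad\text{for all }p\in K\cup\{-q\}.\tag{3.1}$$

Suppose that the $\rho_x$ are not all zero, and let $z=\sum\rho_xx\big/\sum\rho_x\in\Omega$. By (3.1) and convexity, $z\in F^K$. Hence $f(z)\ge\mu$, and convexity of $f$ gives $\sum\rho_x(\mu-f(x))\le0$. Adding (3.1) with $p=-q$, we obtain

$$\sum_{x\in E}\rho_x^2=\sum_{x\in E}\rho_x\bigl(\mu-f(x)-qg(x)\bigr)\le0,$$

a contradiction. ∎

## 4. Optimality without constraint qualification

Let $Q$, $\mathcal R$, $\Omega$ and $T$ be as in Section 2. For $a\in F$, write $K_a=\overline{\operatorname{conv}}\,(Q(a))$.

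**Theorem 4.1.** *Suppose that $Q$ is convex or $Y$ is barrelled, that $F\subset\operatorname{dom}f$, and that $\mu_0=\inf_Ff$ is finite. Then, for some $q\in\overline{\operatorname{cone}}\,Q$,*

$$\mu_0=\inf\{f(x)+qg(x):x\in\Omega\}.\tag{4.1}$$

*For $a\in F$, consider the following statements.*

(i) *The point $a$ solves* (P).

(ii) *Some $q\in\overline{\operatorname{cone}}\,Q$ satisfies $qg(a)=0$ and $f(a)=\inf\{f(x)+qg(x):x\in\Omega\}$.*

(iii)(a) *For some $q\in\overline{\operatorname{cone}}\,(Q(a))$, no $d\in T$ satisfies both $\nabla f(a;d)<0$ and $\nabla qg(a;d)\le0$.*

(iii)(b) *No $d\in T$ satisfies $\nabla f(a;d)<0$ together with $\nabla qg(a;d)\le0$ for all $q\in\overline{\operatorname{cone}}\,(Q(a))$.*

(iii)(c) $D_f^<(a)\cap C_{K_a}(a)\cap T=\emptyset$.

(iv)(a) $\partial f(a)\cap(-B_{K_a}(a)+T^+)\ne\emptyset$.

(iv)(b) $0\in\partial f(a)+\partial qg(a)-T^+$ *for some $q\in\overline{\operatorname{cone}}\,(Q(a))$.*

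*Statements* (i), (ii), (iii)(a) *and* (iii)(b) *are equivalent. They are equivalent to* (iii)(c) *if*

$$qg\text{ is continuous at }a\text{ for each }q\in Q(a).\tag{4.2}$$

*All seven statements are equivalent if $f$ is continuous at $a$ and*

$$qg\text{ is continuous at }a\text{ for each }q\in K_a.\tag{4.3}$$

**Proof.** *The multiplier.* We begin with the averaging argument of [3, Lemma 2.2]. Since $Q\subset\mathcal P^<$, the open sets $\{q:qg(x)<0\}$, $x\in F$, cover $Q$. Take a finite subcover, given by $x_1,\dots,x_n$ with $n\ge1$, and let $\hat x\in F$ be the mean of these points. Then $qg(\hat x)\le\frac1n\sum qg(x_i)<0$ for $q\in Q$. By compactness there is $\delta>0$ with $qg(\hat x)\le-\delta$ on $Q$, and hence on $K=\overline{\operatorname{conv}}\,Q$.

The set $K$ is compact, either because it equals $Q$ or by (A). By (2.1) and Lemma 3.1, some $q\in\operatorname{cone}K\subset\overline{\operatorname{cone}}\,Q$ has $f+qg\ge\mu_0$ on $\Omega$. As $qg\le0$ on $F\subset\Omega$, (4.1) follows.

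*Each statement implies* (i). Suppose that $x\in F$ and $f(x)<f(a)$. Then $d=x-a$ lies in $T\cap D_f^<(a)$, and

$$\nabla f(a;d)<0,\qquad\nabla qg(a;d)\le qg(x)\le0\quad\text{for all }q\in S^+(a).$$

The closed convex cone $S^+(a)$ contains $Q(a)$. So $x$ violates (ii), and $d$ violates each form of (iii). Either form of (iv) would give $\phi\in\partial f(a)$ and $\psi\in B_{S^+(a)}(a)$ with $\phi+\psi\in T^+$. This is impossible, since $\phi d<0$ and $\psi d\le0$.

For the rest of the proof, assume (i). We claim that

$$x\in\Omega\ \text{ and }\ \nabla qg(a;x-a)\le0\text{ for all }q\in Q(a)\quad\Longrightarrow\quad f(x)\ge f(a).\tag{4.4}$$

If $x$ were a counterexample, then $z=(1-\varepsilon)x+\varepsilon\hat x\in\Omega$ would satisfy $f(z)<f(a)$ for some $\varepsilon\in(0,1)$. For $q\in Q(a)$ we have $\nabla qg(a;z-a)\le\varepsilon\,qg(\hat x)<0$, and for the other $q\in Q$ we have $qg(a)<0$. Thus $Q$ is covered by the relatively open sets

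$$U_t=\{q\in Q:qg(a+t(z-a))<0\},\qquad0<t\le1.$$

These sets grow as $t$ decreases, because $qg$ is convex and $qg(a)\le0$. Hence $U_t=Q$ for some $t$. Then $a+t(z-a)$ is feasible by (2.1), and its value is less than $f(a)$. This contradiction proves (4.4).

(i) ⇒ (iii)(c). Let $d\in D_f^<(a)\cap C_{Q(a)}(a)\cap T$. By (4.2) and (B), $\nabla qg(a;d)\le0$ for all $q\in Q(a)$. By (2.2), $x=a+\alpha d$ then violates (4.4) for small $\alpha>0$. So there is no such $d$, and it remains to note that $C_{K_a}(a)\subset C_{Q(a)}(a)$.

(i) ⇒ (ii), (iii)(a), (iii)(b). Since $\nabla qg(a;x-a)\le qg(x)$ for $q\in Q(a)$, (4.4) shows that $f\ge f(a)$ on $\Omega\cap F^{K_a}$. Lemma 3.1, applied to the compact convex set $K_a\subset K$, gives $q\in\operatorname{cone}K_a\subset\overline{\operatorname{cone}}\,(Q(a))$ with

$$f+qg\ge f(a)\text{ on }\Omega.\tag{4.5}$$

Here $qg(a)=0$, so (ii) holds. By (2.2) and (4.5), $\nabla f(a;d)+\nabla qg(a;d)\ge0$ for all $d\in T$. This gives (iii)(a) and (iii)(b).

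(i) ⇒ (iv). Keep this $q$. It is zero or a positive multiple of a member of $K_a$. Thus $\partial qg(a)\subset B_{K_a}(a)$, and $qg$ is continuous at $a$ by (4.3). What remains is the usual sum rule, whose standard proof we include. The convex function

$$v(u,w)=\inf\{f(x+u)+qg(x+w):x\in\Omega\}$$

equals $f(a)$ at the origin of $X\times X$, and is bounded above nearby (take $x=a$). By (B) it has a subgradient $(\phi,\psi)$ there, so that

$$f(a)+\phi u+\psi w\le f(x+u)+qg(x+w)\qquad(x\in\Omega;\ u,w\in X).$$

Taking $x=a$, with $w=0$ or $u=0$, gives $\phi\in\partial f(a)$ and $\psi\in\partial qg(a)$. Taking $u=w=a-x$ gives $\phi+\psi\in(\Omega-a)^+$, and $(\Omega-a)^+\subset T^+$ by (2.2). Both forms of (iv) follow. ∎

The same proof yields [3, Corollary 4.1].

**Corollary 4.1.** *Under the same hypotheses, the equivalences persist if $\overline{\operatorname{cone}}\,Q$ is enlarged to any subset of $S^+$, and $\overline{\operatorname{cone}}\,(Q(a))$ and $K_a$ are enlarged to any subsets of $S^+(a)$.*

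**Proof.** The enlargements weaken (ii)–(iv), and our proof that these statements imply (i) covers all multipliers in $S^+(a)$. ∎

**Remark 4.1.** We compare the hypotheses with those of [3]. The standing assumption $(\overline{\operatorname{cone}}\,Q)(a)=\overline{\operatorname{cone}}\,(Q(a))$ made there has not been used, and continuity of $f$ has entered only in (iv).

For (iv), [3] assumes (4.2) where we assume (4.3). The two conditions coincide if $Q$ is convex, since then $K_a=Q(a)$. They are also equivalent if $X$ is barrelled. To see this, assume (4.2) with $Q(a)\neq\emptyset$. Each finite convex function $qg$, $q\in Q(a)$, is then continuous everywhere. So $\max_{q\in Q(a)}qg$ is finite, convex and lower semicontinuous, and such a function on a barrelled space is continuous [14, Chapter 2]. It majorizes $kg$ for every $k\in K_a$, and (B) gives (4.3).

## 5. Examples

**Example 5.1.** Condition (4.2) does not suffice for (iv), even with all the other hypotheses of [3]. Let $X$ and $Y$ both be $\mathbb R\times C[0,1]$. Give $C[0,1]$ the topology of pointwise convergence in $X$ and the supremum norm in $Y$. Then $Y$ is barrelled. Let $S$ be the cone of nonnegative pairs, and put

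$$f(r,u)=-r,\qquad g(r,u)=\Bigl(r-\int_0^1u,\ u\Bigr).$$

Define $e,\delta_t\in Y^*$ by $e(r,u)=r$ and $\delta_t(r,u)=u(t)$. Take

$$Q=\{\delta_t:0\le t\le1\},\qquad\mathcal R=\{e\},\qquad\mathcal P=Q\cup\{e,0\}.$$

The set $Q$ is compact. Since $g(-2,-1)=(-1,-1)$, we have $\mathcal P^==\{0\}$. Feasible points satisfy $r\le\int u\le0$, so $a=0$ is optimal. The functions $f$ and $\delta_tg$ are continuous on $X$. As $g(a)=0$, we also have $(\overline{\operatorname{cone}}\,Q)(a)=\overline{\operatorname{cone}}\,(Q(a))$.

Here $T=\{(r,u):r\le\int u\}$. A linear functional that is nonnegative on this half-space is a multiple of $\int u-r$. That functional is discontinuous on $X$, so $T^+=\{0\}$. For $q\in\overline{\operatorname{cone}}\,Q$, the function $qg$ does not depend on $r$, and its subgradients vanish at $(1,0)$. The only subgradient of $f$ takes the value $-1$ there. Thus (i) holds, while (iv)(a) and (iv)(b) both fail.

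**Example 5.2.** We have taken the convex hull of $Q(a)$ to be closed, as in [3, Corollary 4.1]. Our proof shows that the closure makes no difference in (iii)(c). It is needed in (iv)(a).

Let $X=Y=C[0,1]$ with the supremum norm, and let $S$ be the nonnegative cone. Put $g(u)=u$ and $f(u)=-\int_0^1u$. Let $\mathcal P=Q$ be the set of point evaluations, and let $\mathcal R=\emptyset$. Then $a=0$ is optimal and $T=X$. Statement (iv)(a) says that Lebesgue measure belongs to $B_{K_a}(a)$, which is true. It does not belong to $B_{\operatorname{conv}(Q(a))}(a)$, whose members have finite support.
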